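# APPROXIMATION LIMITS OF TRANSFORMER NETWORKS WITH INPUT QUANTIZATION MASKS: SHARP EXPONENTS FOR TOKEN EXTRACTION IN BESOV SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An input quantization mask passes $t$ of the $l$ input tokens to a network unchanged and rounds the others to $u$ levels. We determine the best worst-case $L^r$ error of such masks on mixed smooth and anisotropic Besov spaces, up to powers of $\log u$. The length and the token dimension are fixed, $1\le r<\infty$, the integrability index satisfies $p\ge1$, and the smoothness exceeds the embedding threshold. For a common mixed smoothness $\alpha\ge1/p$, the error decays with exponent $\min\{1,\alpha,\alpha-1/p+(t+1)/r\}$, while masks that ignore the input stay at the exponent for $t=0$. The lower bounds hold for arbitrary selection rules and decoders. They are attained by keeping the tokens with the largest token-wise scores and applying a two-block Transformer. On anisotropic spaces, input-dependent selection does not improve the exponent. On variable mixed smooth spaces of smoothness at least one, $\lceil r\rceil-1$ exact tokens give error $1/u$ up to logarithms, where the earlier token count grew with $u$. This count cannot be lowered in general, and no mask with $t<l$ improves on $1/u$.

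## 1 INTRODUCTION

The success of Transformer networks (Vaswani et al., 2017) is often attributed to their ability to choose, for each input, a few tokens to examine closely. Anonymous (n.d.) formalized this with *input quantization masks*. Their Theorem 5 treats piecewise mixed smooth functions whose smoothness grows as $1,s,s^2,\dots$ along an input-dependent ordering of the tokens. It gives error $2^{-K}$, up to powers of $K$, with $u=2^K$ levels and $t=\lceil\log(K+1/p)/\log s\rceil$ exact tokens. No lower bound is given, and $u$ is presented as a technical device. For a fixed length $l$, this $t$ eventually exceeds $l$, and then no token needs to be masked.

Approximation from exact inputs is well understood. Suzuki (2019) and Suzuki & Nitanda (2021) obtained rates for ReLU networks on mixed smooth and anisotropic Besov spaces, and Yang & Fan (2026) obtained nearly optimal rates in width and depth. Takakura & Suzuki (2023) proved upper bounds for Transformers that select tokens dynamically from infinite sequences. Their function class comes with an importance function that prescribes the selection, and they work with $p\ge2=r$. These results do not say how many tokens must be read exactly.

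Input precision has been studied in source coding. The closest work is that of Misra et al. (2011), who design a quantizer for each argument of a given smooth function from a one-variable sensitivity profile. Our scores are a multiscale analogue of those profiles. Our question is different, since the grid is fixed and the tokens compete for $t$ exact slots. Lower bounds face a further difficulty, observed by Jethani et al. (2021): a selector can pass the answer to the decoder through its choice of tokens.

In this paper we find the optimal trade-off between $t$ and $u$. For the upper bound, we give each token a score that controls the damage caused by rounding it. Mixed smoothness allows the score to depend on that token alone. A damaging token is then rounded only if $t$ other tokens also have high scores, and these events are independent. For the lower bound, we construct functions that vary within a quantization cell in $t+1$ tokens at once.

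For $p\ge1$, $1\le r<\infty$ and smoothness above the embedding threshold, our results are as follows.

1. We determine the optimal exponent for every mixed smoothness vector and every $t<l$, and characterize when input-dependent selection improves it (Theorem 1, Corollary 1). An improvement requires $p<r$, and it can occur even when all tokens are equally smooth everywhere.
2. We determine the exponent on anisotropic spaces, where a fixed set of tokens attains it (Theorem 2).
3. For a common mixed smoothness, we find the asymptotically optimal allocation of bits among ranked tokens (Theorem 3).
4. We replace the growing token count of Anonymous (n.d.) by $\lceil r\rceil-1$, which is optimal in general (Theorem 4). In $L^2$, one token is enough.

## 2 NOTATIONS AND PROBLEM SETTINGS

An input $x\in[0,1]^D$, $D=dl$, consists of $l$ tokens of dimension $d$. Coordinate $i$ belongs to token $\tau(i)$. Throughout,
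$$1\le p\le\infty,\quad 0<q\le\infty,\quad 1\le r<\infty,\quad \delta:=(1/p-1/r)_+,\quad 0\le t\le l-1,$$
and $u=2^K$, $w=1/u$, with $K\in\mathbb Z_{\ge1}$. Norms refer to Lebesgue measure.

For $\alpha\in\mathbb R^D_{>0}$, put $\underline\alpha=\min_i\alpha_i$, $\bar\alpha=\max_i\alpha_i$ and $\tilde\alpha=(\sum_i1/\alpha_i)^{-1}$. The smoothness of a token is the least $\alpha_i$ among its coordinates. We list these $l$ numbers as $\alpha_{(1)}\le\dots\le\alpha_{(l)}$. Constants $C$, and those hidden in $\lesssim$, may depend on $d,l,r$ and the function space, but not on $u$ or the target function.

### 2.1 BESOV SPACES

Let $\Delta^{m,i}_\theta$ be the $m$-th difference with step $\theta$ in coordinate $i$, and let $\Delta^m_\theta$ be the $m$-th difference with a vector step. Differences are set to zero where they leave the domain.

**Definition 1 (Mixed smooth Besov space).** For $e\subseteq\{1,\dots,D\}$ let $\omega^e_m(f,\rho)_p=\sup_{|\theta_i|\le\rho_i}\|\prod_{i\in e}\Delta^{m_i,i}_{\theta_i}f\|_p$. With $m_i=\lfloor\alpha_i\rfloor+1$, the set $MU^\alpha_{p,q}$ is the unit ball of
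$$\|f\|_{MB^\alpha_{p,q}}=\sum_e\Big\|\omega^e_m(f,\rho)_p\prod_{i\in e}\rho_i^{-\alpha_i}\Big\|_{L^q((0,1]^e,\ \prod d\rho_i/\rho_i)}.$$

**Definition 2 (Anisotropic Besov space).** Let $\omega_m(f,\rho)_p=\sup_{|\theta_i|\le\rho_i}\|\Delta^m_\theta f\|_p$. With $m=\lfloor\bar\alpha\rfloor+1$, the set $AU^\alpha_{p,q}$ is the unit ball of
$$\|f\|_{AB^\alpha_{p,q}}=\|f\|_p+\big\|\big(2^n\omega_m(f,(2^{-n/\alpha_i})_i)_p\big)_{n\ge0}\big\|_{\ell^q}.$$

### 2.2 INPUT QUANTIZATION MASKS

A *cell* is an interval $((n-1)w,nw]$ with $1\le n\le u$. For a set $\Lambda$ of tokens, $[x]_\Lambda$ is obtained from $x$ by replacing $x_i$ with $\lceil ux_i\rceil/u$ whenever $\tau(i)\notin\Lambda$.

**Definition 3 (Selection rules).** A *selection rule* is a measurable map $x\mapsto\Lambda(x)$ with $\sharp\Lambda(x)\le t$. It is *static* if it is constant. It is a *score rule* if it selects the $t$ tokens of largest score, with ties broken by position, where a token's score depends only on its position and its own rounded value.

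**Definition 4 (Worst case error under masking).** For a function class $\mathcal H$, let
$$\mathcal E_{t,u}(\mathcal H)=\sup_{f\in\mathcal H}\ \inf_{\Lambda(\cdot),\,(G_\Lambda)}\big\|f(x)-G_{\Lambda(x)}([x]_{\Lambda(x)})\big\|_r ,$$
where the $G_\Lambda$ are arbitrary Borel functions. Restricting to static rules defines $\mathcal E^{\rm st}_{t,u}(\mathcal H)$.

Here the rule may depend on $f$ and on the whole exact input, and the decoder is told which tokens were selected. Hence $\mathcal E_{t,u}$ is a lower bound for the masked Transformers $\mathbf{MTN}_{t,u}$ of Anonymous (n.d.), whatever their size. Conversely, score rules are constant on products of cells, so they are among the masks allowed there.

### 2.3 TRANSFORMER NETWORKS

We use the class $\mathbf{TN}(L,T,E,W,H,S,B)$ of Anonymous (n.d., Definition 6). A positional encoding of dimension $E=W-d$ is appended to each token. Each of the $T$ blocks applies residual softmax attention with $H$ heads and then token-wise layers $z\mapsto z+Mz_++b$. There are at most $L$ token-wise layers and at most $S$ nonzero parameters, each bounded by $B$. The output is a fixed coordinate of the first token.

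A network has *size $N$* if $T=2$, $H=1$, $L\lesssim K$, $W,S\lesssim NK^C$ and $B\lesssim u^C$. A family of rules *attains error $\varepsilon$ with size $N$* on $\mathcal H$ if every $f\in\mathcal H$ has a rule in that family and a network $\hat f$ of size $N$ such that $\|f(x)-\hat f([x]_{\Lambda(x)})\|_r\lesssim\varepsilon$.

## 3 APPROXIMATION ERROR ANALYSIS

To a smoothness value $y>\delta$ we attach three numbers.

| | $a(y)$ | $g(y)$ | $c(y)$ |
|---|---|---|---|
| $y<1/p$ | $y$ | $y$ | $y-1/p+1/r$ |
| $1/p\le y\le1$ | $y$ | $1/p$ | $1/r$ |
| $y>1$ | $1$ | $(1+1/p-y)_+$ | $1/r$ |

**Definition 5 (Selection exponent).** Put
$$\Gamma(y_1,\dots,y_n)=\min_{z\in[0,1]^n}\Big\{\max_j\big(a(y_j)-g(y_j)z_j\big)+\sum_jc(y_j)z_j\Big\},\tag{1}$$
$$\gamma_t=\Gamma(\alpha_{(1)},\dots,\alpha_{(t+1)}),\qquad\gamma^{\rm st}_t=\Gamma(\alpha_{(t+1)})=\min\{1,\alpha_{(t+1)}-\delta\}.$$

**Theorem 1 (Masks on mixed smooth Besov spaces).** *Suppose that $\underline\alpha>\delta$, and let $\nu=\sharp\{i:\alpha_i\le1/p\}$.*

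*(i) $\mathcal E_{t,u}(MU^\alpha_{p,q})\gtrsim u^{-\gamma_t}$.*

*(ii) Score rules attain error $u^{-\gamma_t}K^{2+\nu}$ with size $u^{\gamma_t/\underline\alpha}$. The factor $K^{2+\nu}$ can be omitted if $p\le r$ and all $\alpha_i$ have a common value in $(1/p,1)$.*

*(iii) $\mathcal E^{\rm st}_{t,u}(MU^\alpha_{p,q})\gtrsim u^{-\gamma_t^{\rm st}}$, and static rules attain error $u^{-\gamma^{\rm st}_t}K$ with size $u^{\gamma^{\rm st}_t/\underline\alpha}$.*

Suppose that all coordinates have the same smoothness $\alpha$. By convexity and symmetry we may take all $z_j$ equal in (1), which gives
$$\gamma_t=\min\{a,\ a-g+(t+1)c\}=\begin{cases}\min\{1,\ \alpha,\ \alpha-\frac1p+\frac{t+1}r\}&(\alpha\ge1/p),\\[2pt]\min\{\alpha,\ (t+1)(\alpha-\frac1p+\frac1r)\}&(\alpha<1/p).\end{cases}\tag{2}$$
For example, let $p=1$, $r=2$ and $\alpha=0.6$. Static masks have exponent $0.1$, even if they keep all tokens but one. Score rules have exponent $0.1(t+1)$ for $t\le5$.

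**Corollary 1 (When dynamic selection helps).** *Let $\underline\alpha>\delta$ and $t\ge1$. Then $\gamma_t>\gamma_t^{\rm st}$ if and only if*
$$p<r,\qquad\alpha_{(t+1)}<1+\delta\qquad\text{and}\qquad\alpha_{(t+1)}-\alpha_{(t)}<1/p .$$

**Theorem 2 (Masks on anisotropic Besov spaces).** *Suppose that $\tilde\alpha>\delta$, and put $\gamma'_t=\min\{1,\alpha_{(t+1)}(1-\delta/\tilde\alpha)\}$. Then $\mathcal E_{t,u}(AU^\alpha_{p,q})\gtrsim u^{-\gamma'_t}$. The static rule that keeps the $t$ least smooth tokens attains error $u^{-\gamma'_t}K$ with size $u^{\gamma'_t/\tilde\alpha}$.*

Appendix C contains the proofs. The two spaces differ in how they charge a spike that is narrow in several tokens. The mixed norm multiplies the costs of the narrow directions, so such a spike must be weak. The anisotropic norm charges only the most expensive direction, so one strong spike can defeat every choice of $t$ tokens.

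**Remark 1.** Up to logarithms, these network sizes are the ones that Theorems 1 and 2 of Anonymous (n.d.) use to reach the same errors without masks.

## 4 BIT ALLOCATION ANALYSIS

The exponents $\gamma_t$ also govern masks with several precisions. Fix powers of two $u_1\ge\dots\ge u_l\ge2$. A *graded rule* orders the tokens measurably in $x$ and rounds the $j$-th token of the ordering to $u_j$ levels. Define $\mathcal E_{u_1,\dots,u_l}$ as in Definition 4, with an arbitrary decoder that is told the ordering.

**Theorem 3 (Optimal precision profile).** *Suppose that all coordinates have the same smoothness $\alpha>\delta$. Then*
$$\max_ju_j^{-\gamma_{j-1}}\ \lesssim\ \mathcal E_{u_1,\dots,u_l}(MU^\alpha_{p,q})\ \lesssim\ (\log_2u_1)^C\max_ju_j^{-\gamma_{j-1}}.$$
*Consequently, as $\varepsilon\to0$, the least bit budget $d\sum_j\log_2u_j$ that gives error $\varepsilon$ is*
$$(1+o(1))\,d\log_2(1/\varepsilon)\sum_{t=0}^{l-1}\frac1{\gamma_t}.$$
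*If the ordering may not depend on $x$, the least budget is $(1+o(1))\,dl\log_2(1/\varepsilon)/\gamma_0$.*

The proof is in Appendix D. When $\alpha<1/p$ and $p<r$, formula (2) gives a harmonic profile. The $j$-th token needs $1/j$ of the bits of the first, until it reaches $\log_2(1/\varepsilon)/\alpha$ bits per coordinate.

## 5 TOKEN EXTRACTION

Let $\pi$ be a finite partition of $[0,1]^D$ into boxes, each with its own smoothness vector. The class $VU^{\alpha,\pi}_{p,q}$ of Anonymous (n.d.) consists of the functions whose mixed smooth norms on the boxes sum to at most one. These functions may jump across the faces of the boxes. In their Theorem 5, every smoothness parameter is at least one.

**Theorem 4 (A constant number of tokens).** *Suppose that all smoothness parameters are at least one.*

*(i) For every $\pi$, if $t\ge\lceil r\rceil-1$, then score rules attain error $u^{-1}K^C$ with size $u$ on $VU^{\alpha,\pi}_{p,q}$.*

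*(ii) For every $\pi$ and every $t\le l-1$, $\ \mathcal E_{t,u}(VU^{\alpha,\pi}_{p,q})\gtrsim u^{-1}$.*

*(iii) Let $\pi$ have one box, and let $\alpha_i=s^{\tau(i)-1}$ with $s>1$. Then $\mathcal E_{t,u}=u^{-1+o(1)}$ if and only if*
$$\sum_{j=0}^t\frac1{(1+1/p-s^j)_+}\ge r\qquad(1/0:=\infty),$$
*whereas $\mathcal E^{\rm st}_{t,u}=u^{-1+o(1)}$ if and only if $s^t\ge1+\delta$. In particular, for $p=1$ and $s$ close enough to $1$, the conclusion of (i) fails for every $t<\lceil r\rceil-1$.*

The proof is in Appendix E. For $p\ge1$ and $r<\infty$, part (i) keeps the error and network size of the earlier theorem up to logarithms. Its token count is independent of the accuracy, the length and the partition, and it needs no growth of the smoothness. Part (ii) shows that the parameter $u$ cannot be removed: error $2^{-K}$ forces $u\gtrsim2^K$ whenever $t<l$.

## 6 CONCLUSION

We determined the error exponents of input quantization masks on mixed smooth and anisotropic Besov spaces. On these spaces, dynamic selection improves the exponent only for mixed smoothness with $p<r$. Ranking the tokens by individual scores is then as good as any rule, up to logarithms.

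As in the original model, the mask is applied outside the network and may depend on the target. We have not studied how to learn it. The dependence of the constants on $l$, the exact logarithmic factors in general, and the cases $p<1$ and $r=\infty$ are not settled here.

## REFERENCES

Anonymous. Approximation ability of Transformer networks for functions with various smoothness of Besov spaces: error analysis and token extraction. Manuscript, n.d.

R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 7:51–150, 1998.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

N. Jethani, M. Sudarshan, Y. Aphinyanaphongs, and R. Ranganath. Have we learned to explain? How interpretability methods can learn to encode predictions in their interpretations. arXiv:2103.01890, 2021.

V. Misra, V. K. Goyal, and L. R. Varshney. Distributed scalar quantization for computing: high-resolution analysis and extensions. *IEEE Transactions on Information Theory*, 57(8), 2011.

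T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*, 2019.

T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*, 2021.

S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*, 2023.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

P. Yu, H. Jiang, Z. Bao, R. Yu, and Q. Li. The effect of attention head count on Transformer approximation. arXiv:2510.06662, 2025.

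## A DYADIC EXPANSIONS

The material of this appendix is standard. In Appendices A and B we assume $p\le r$.

For $k\in\mathbb Z^D_{\ge0}$, write $|k|=\sum_ik_i$. A *box of level $k$* is a product of dyadic intervals of lengths $2^{-k_i}$, open on the left and closed on the right. A *layer of level $k$* is a function that is a polynomial of bounded degree on each such box.

The envelope $\bar F$ of a layer $F$ equals $\sup_Q|F|$ on each box $Q$. Equivalence of norms on polynomials and the inclusion $\ell^p\subset\ell^r$ give
$$\|\bar F\|_p\lesssim\|F\|_p,\qquad\|\bar F\|_r\le2^{\delta|k|}\|\bar F\|_p.\tag{3}$$

**Lemma 1.** *(a) Let $f\in L^p$ and $m\in\mathbb Z^D_{\ge1}$. There are layers $f_k$ of level $k$, whose sums over $\{k:\max_ik_i\le n\}$ converge to $f$ in $L^p$, such that*
$$\|f_k\|_p\lesssim\omega^{e}_m(f,(2^{-k_i})_i)_p,\qquad e=\{i:k_i\ge1\}.$$
*For $f\in MU^\alpha_{p,q}$ and $m_i=\lfloor\alpha_i\rfloor+1$, this gives $\|f_k\|_p\lesssim2^{-\langle\alpha,k\rangle}$.*

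*(b) Every $f\in AU^\alpha_{p,q}$ is a sum of layers $f_n$, $n\ge0$, of levels $k(n)=(\lceil n/\alpha_i\rceil)_i$, with $\|f_n\|_p\lesssim2^{-n}$. Here $|k(n)|=n/\tilde\alpha+O(1)$.*

*Proof.* Let $P^i_n$ be the orthogonal projection, in coordinate $i$, onto piecewise polynomials of degree less than $m_i$ on the dyadic intervals of length $2^{-n}$. These operators are uniformly bounded on $L^p$ and converge strongly to the identity. Whitney's inequality with the averaged modulus (DeVore & Lorentz, 1993, Chapter 6, §§4–5), summed over the intervals, states that
$$\|(\mathrm{Id}-P^i_n)f\|_p^p\lesssim2^n\int_0^{2^{-n}}\|\Delta^{m_i,i}_\theta f\|_p^p\,d\theta.\tag{4}$$

(a) Put $f_k=\prod_i(P^i_{k_i}-P^i_{k_i-1})f$ with $P^i_{-1}=0$. Write $P^i_n-P^i_{n-1}=P^i_n(\mathrm{Id}-P^i_{n-1})$. Operators in different coordinates commute, so (4) can be applied successively for each $i\in e$. Halving the arguments of a modulus changes it by a bounded factor, and the first bound follows. The second follows by restricting the integral in Definition 1 to $\prod_{i\in e}[2^{-k_i},2^{1-k_i}]$.

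(b) Take all $m_i=\lfloor\bar\alpha\rfloor+1$ and $F_n=\prod_iP^i_{k_i(n)}f$. Telescoping over the coordinates and using (4) gives $\|f-F_n\|_p\lesssim2^{-n}$. Put $f_0=F_0$ and $f_n=F_n-F_{n-1}$. □

## B SUB-NETWORKS

The next lemma constructs one network that works with every selection rule.

**Lemma 2 (Decoding a masked input).** *Let $\hat\alpha>\delta$, $b\ge0$ and $0<\gamma\le1$. Let $f=\sum_nf_n$ be a sum of layers of levels $k(n)$, with $O((1+y)^D)$ indices satisfying $|k(n)|\le y$, and suppose that*
$$\|f_n\|_p\lesssim(1+|k(n)|)^b\,2^{-\hat\alpha|k(n)|}.$$
*For a sufficiently large integer constant $C_0$, put*
$$A_i=\sum_{|k(n)|\le C_0K}\min\{1,2^{k_i(n)-K}\}\,\bar f_n .$$
*There is a network $\hat f$ of size $u^{\gamma/\hat\alpha}$ such that, for every selection rule,*
$$\|f(x)-\hat f([x]_{\Lambda(x)})\|_r\lesssim u^{-\gamma}+\sum_i\big\|A_i\,\mathbb 1[\tau(i)\notin\Lambda(x)]\big\|_r.\tag{5}$$

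*Proof.* **Truncation.** This step is the usual thresholding argument (DeVore, 1998). By (3), the layers with $|k(n)|>C_0K$ contribute $O(w)$ in $L^r$, and we discard them. In each remaining layer, keep the $N=\lceil(u^\gamma K^{D+b})^{1/\hat\alpha}\rceil$ boxes on which $\bar f_n$ is largest.

A layer of level $k$ loses nothing if $2^{|k|}\le N$. Otherwise, Stechkin's inequality bounds the $L^r$ norm of its discarded part by
$$(2^{|k|}/N)^\delta\|\bar f_n\|_p\lesssim K^bN^{-\hat\alpha}.$$
There are $O(K^D)$ remaining layers, so the total loss is $O(u^{-\gamma})$.

**Rounding.** For a kept box $Q$ of level $k$, obtain $Q^\circ$ by removing the right endpoint from every side with $k_i>K$. Let $G=\sum f_n\mathbb 1_{Q^\circ}$, summed over the kept pairs $(n,Q)$. Fix $\Lambda$, a point $x$ with no dyadic coordinate, and a layer $f_n$ of level $k$.

- Suppose that all rounded coordinates have $k_i\le K$. Then $[x]_\Lambda\in Q^\circ$ exactly when $x\in Q$. By Markov's inequality for polynomials, rounding changes the value of the layer by $O(\bar f_n(x)\sum_{\tau(i)\notin\Lambda}2^{k_i-K})$.
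- Suppose that some rounded coordinate has $k_i>K$. Then $[x]_\Lambda$ lies in no $Q^\circ$, so the layer contributes zero to $G([x]_\Lambda)$. The resulting error is at most $\bar f_n(x)$.

This proves (5) with $G$ in place of $\hat f$.

**A ReLU network.** The function $G$ is a sum of $O(NK^D)$ terms. Each is a coefficient of size $O(u^C)$ times a bounded number of factors. Each factor is either the indicator of a side of $Q^\circ$ or a local coordinate of $Q$, which we clip to $[0,1]$.

Replace each indicator by a trapezoid with ramps of width $\eta=u^{-C_1}$. Place a ramp inside the interval at an open end and outside it at a closed end. For large $C_1$, the trapezoid equals the indicator on the grid $2^{-C_0K}\mathbb Z$ and at all points farther than $\eta$ from that grid. Rounded coordinates lie on the grid. Hence the values $G([x]_\Lambda)$ are unchanged, for all $\Lambda$, outside a set of $x$ of measure $O(\eta u^{C_0})$. On that set they change by $O(u^C)$, with $C$ independent of $C_1$.

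Multiplication on a bounded square can be approximated within $\eta$ by a ReLU network with $O(\log(1/\eta))$ layers and parameters, all of bounded size (Yarotsky, 2017, Proposition 3 and its construction). We use this for all products. For large $C_1$, the two modifications together cost $O(w)$ in $L^r$. The resulting network has depth $O(K)$ and $O(NK^{D+1})$ neurons and nonzero parameters, and its parameters are $O(u^C)$.

**A Transformer.** We collect the input by uniform attention, a standard device (see, e.g., Yu et al., 2025). Use a one-hot position vector $(\pi_j)_{j\le l}$, padded with zeros, and set the first attention layer to zero. Two token-wise layers write $(z+\pi_j-1)_+$ into unused coordinates, for each feature $z$ and each $j$. This quantity equals $z$ on token $j$ and vanishes on the other tokens.

The second attention layer has zero keys and queries, and writes $l$ times the average of these coordinates into unused coordinates. The first token now holds the whole masked input. Finally, give each neuron of the ReLU network its own coordinate, initially zero. Each layer $z\mapsto z+Mz_++b$ then computes the next layer of pre-activations. □

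## C PROOF OF THE STATEMENTS OF SECTION 3

Write $a_i,g_i,c_i$ for $a(\alpha_i),g(\alpha_i),c(\alpha_i)$, and put $\beta_i=(1/p-\alpha_i)_+$ and $h_i=g_i+\beta_i$. Then
$$c_i=\frac1r-\beta_i>0,\qquad h_i=\begin{cases}1/p&(\alpha_i\le1),\\(1+1/p-\alpha_i)_+&(\alpha_i>1).\end{cases}\tag{6}$$
Let $J_0$ consist of one least smooth coordinate from each of the $t+1$ least smooth tokens.

**Lemma 3.** *$\Gamma$ is nondecreasing in each argument. Hence $\Gamma((\alpha_j)_{j\in J})\ge\gamma_t$ for every set $J$ of $t+1$ coordinates from distinct tokens, with equality for $J_0$.*

*Proof.* We have $\Gamma=\min_{\lambda\ge0}\{\lambda+\sum_j\Theta(y_j,\lambda)\}$, where
$$\Theta(y,\lambda)=\inf\{c(y)z:\ z\in[0,1],\ a(y)-g(y)z\le\lambda\}.$$
This is zero if $\lambda\ge a(y)$, and infinite if $\lambda<a(y)-g(y)=\min\{1,(y-1/p)_+\}$. Both thresholds are nondecreasing in $y$. Between them, $\Theta$ equals
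$$\Big(y-\frac1p+\frac1r\Big)\Big(1-\frac\lambda y\Big),\qquad\frac pr(y-\lambda),\qquad\frac{1-\lambda}{r(1+1/p-y)}$$
in the three ranges of $y$. These expressions increase with $y$ and agree at $y=1/p$ and $y=1$. □

**Lemma 4 (Token-wise scores).** *Let $p\le r$ and $\underline\alpha>\delta$. Let $f_k$ be layers of level $k$ with $\|f_k\|_p\lesssim(1+|k|)^b2^{-\langle\alpha,k\rangle}$, and define $A_i$ as in Lemma 2. There is a score rule such that, for every $i$,*
$$\big\|A_i\,\mathbb 1[\tau(i)\notin\Lambda(x)]\big\|_r\lesssim w^{\gamma_t}K^{b+2+\nu}.$$

*Proof.* **An estimate on product sets.** For $|k|\le C_0K$, write $\bar f_k=2^{-\langle\alpha,k\rangle+|k|/p}\mu_Q$ on each box $Q=\prod_jQ_j$ of level $k$. By (3), $\|(\mu_Q)\|_{\ell^p}\lesssim K^b$.

Fix $i$ and put $\kappa=\min\{k_i,K\}$. For a cell $I$, let
$$Z_k(I)=\Big(\sum_{Q:\ Q_i\cap I\ne\emptyset}\mu_Q^p\Big)^{1/p}.$$
As a function on $[0,1]$, $Z_k$ is constant on dyadic intervals of length $2^{-\kappa}$. Its values on these intervals have $\ell^p$ norm $O(K^b)$. Since $h_i\le1/p$,
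$$\|Z_k\|_{L^{1/h_i}}\lesssim K^b2^{-\kappa h_i}.\tag{7}$$

Let $F=I\times\prod_{j\ne i}F_j$, with measurable sets $F_j\subseteq[0,1]$. Since $\beta_j+c_j=1/r$,
$$|Q_j\cap F_j|^{1/r}\le2^{-k_j\beta_j}|F_j|^{c_j}\quad(j\neq i),\qquad|Q_i\cap I|^{1/r}\le w^{1/r}2^{-(k_i-K)_+/r}.$$
Since $\alpha_i>\delta$,
$$\min\{1,2^{k_i-K}\}\,2^{-k_i(\alpha_i-1/p)-(k_i-K)_+/r}\le w\,2^{\kappa(1+1/p-\alpha_i)}.$$
We sum over $Q$ using $\ell^p\subset\ell^r$, and over $k$ using the triangle inequality. This gives
$$\|A_i\mathbb 1_F\|_r\le w^{1/r}\varphi_i(I)\prod_{j\ne i}|F_j|^{c_j},\tag{8}$$
where
$$\varphi_i=\sum_{|k|\le C_0K}w\,2^{\kappa(1+1/p-\alpha_i)}Z_k\prod_{j\ne i}2^{-k_j(\alpha_j-1/p)_+}.$$
By (6), $w\,2^{\kappa(1+1/p-\alpha_i-h_i)}\le w^{a_i}$ for $0\le\kappa\le K$. The products over $j\neq i$ sum to $O(K^{1+\nu})$. Therefore (7) yields
$$\|\varphi_i\|_{L^{1/h_i}}\lesssim w^{a_i}K^{b+1+\nu}.$$

**The scores.** Order the cells by decreasing $\varphi_i$, and set $v_i=nw$ on the $n$-th cell. Then
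$$\varphi_i\le v_i^{-h_i}\|\varphi_i\|_{L^{1/h_i}}\lesssim K^{b+1+\nu}w^{a_i}v_i^{-h_i}.$$
Give coordinate $i$ the score $\sigma_i(x_i)=w^{a_i}v_i(x_i)^{-g_i}$, and give each token the largest score of its coordinates. Since $-h_i=-g_i+c_i-1/r$, estimate (8) becomes
$$\|A_i\mathbb 1_F\|_r\lesssim K^{b+1+\nu}\Big(\frac w{v_i(I)}\Big)^{1/r}\Big[\sigma_i(I)\,v_i(I)^{c_i}\prod_{j\ne i}|F_j|^{c_j}\Big].\tag{9}$$

**The event that coordinate $i$ is rounded.** Suppose that $x_i\in I$ and $\tau(i)\notin\Lambda(x)$. Then $t$ other tokens each contain a coordinate of score at least $\sigma_i(I)$. So there is a set $J\ni i$ of $t+1$ coordinates from distinct tokens such that $x\in F$, where
$$F_j=\{\sigma_j\ge\sigma_i(I)\}\quad(j\in J\setminus\{i\}),\qquad F_j=[0,1]\quad(j\notin J).$$

For $j\in J\setminus\{i\}$, the set $F_j$ is a nonempty initial segment of the ordered cells. Hence $|F_j|=w^{z_j}$ for some $z_j\in[0,1]$, and its last cell shows that $w^{a_j-g_jz_j}\ge\sigma_i(I)$. Write also $v_i(I)=w^{z_i}$, so that $\sigma_i(I)=w^{a_i-g_iz_i}$. The bracket in (9) then equals
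$$w^{\max_{j\in J}(a_j-g_jz_j)+\sum_{j\in J}c_jz_j},$$
which is at most $w^{\gamma_t}$ by Lemma 3.

Finally, sum the $r$-th powers of (9) over the boundedly many sets $J$ and over the cells $I$. Since $\sum_Iw/v_i(I)=\sum_{n\le u}1/n\lesssim K$, the lemma follows. □

**Lemma 5 (Lower bound for a list of decoders).** *Let $J$ be a set of coordinates and $R=\prod_iR_i\subseteq[0,1]^D$. For $i\in J$, suppose that $R_i$ is a finite disjoint union of intervals, each contained in a cell. Suppose that on each such interval, with the other coordinates fixed in $R$, the function $f$ is affine in $x_i$ and varies by at least $V>0$. Let $G_1,\dots,G_M$ be Borel functions, each of which depends on some $x_i$, $i\in J$, only through its cell. Then*
$$\Big\|\min_{n\le M}|f-G_n|\Big\|_r\ge\frac V{4M}\Big(\frac{|R|}2\Big)^{1/r}.$$

*Proof.* Fix $n$ and a corresponding coordinate $i$. Along each interval of $R_i$, the function $G_n$ is constant. Thus $|f-G_n|\le V/(4M)$ on at most a fraction $1/(2M)$ of that interval. By Fubini's theorem and a union bound, the minimum exceeds $V/(4M)$ on at least half of $R$. □

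Every set $\Lambda$ with $\sharp\Lambda\le t$ rounds some coordinate of $J_0$. So Lemma 5, with $J=J_0$ and $M\le2^l$, applies to the list of all functions $G_\Lambda([x]_\Lambda)$. It bounds the error of every selection rule from below.

*Proof of Theorem 1.* **Lower bound (i).** Let $z$ minimize (1) for $J_0$. Note that $z_i=0$ whenever $g_i=0$. Put $v_i=2^{-\lceil z_iK\rceil}\in[w,1]$.

Fix smooth compactly supported functions $\chi$ and $\psi$ on $\mathbb R$ such that $\chi=1$ on $[0,1]$, $\operatorname{supp}\psi\subset(0,1)$, and $\psi(y)=y$ on $[1/4,3/4]$. Define
$$\psi_i(y)=\begin{cases}w^{\alpha_i}v_i^{-1/p}\sum_{n=0}^{v_i/w-1}\psi(y/w-n)&(\alpha_i\le1),\\v_i^{\alpha_i-1-1/p}\,y\,\chi(y/v_i)&(\alpha_i>1),\end{cases}\qquad\chi_i(y)=\begin{cases}v_i^{-\beta_i}\chi(y/v_i)&(\beta_i>0),\\1&(\beta_i=0).\end{cases}$$
Apart from the constant, each of these functions $\phi$ satisfies $\|\phi^{(m)}\|_p\lesssim\xi^{\alpha_i-m}$ for every fixed $m\ge0$, with $\xi=w$ or $\xi=v_i$. Hence
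$$\omega_m(\phi,\rho)_p\lesssim\xi^{\alpha_i}\min\{1,\rho/\xi\}^m,\tag{10}$$
and its univariate Besov norm is $O(1)$. The mixed norm of a tensor product is the product of the univariate norms. Therefore
$$f(x)=\sum_{i\in J_0}\psi_i(x_i)\prod_{j\in J_0\setminus\{i\}}\chi_j(x_j)$$
has mixed norm $O(1)$.

For $i\in J_0$, let $R_i$ be the union of the middle halves of the cells in $(0,v_i]$, so that $|R_i|=v_i/2$. For other $i$, let $R_i=[0,1]$. On $R_i$, the function $\chi_i$ equals $v_i^{-\beta_i}$, and $\psi_i$ has slope $w^{a_i-1}v_i^{-h_i}$. Lemma 5 applies with
$$V=\tfrac12\min_{i\in J_0}\big(w^{a_i}v_i^{-g_i}\big)\prod_{j\in J_0}v_j^{-\beta_j}.$$
It gives an error of order at least $\min_i(w^{a_i}v_i^{-g_i})\prod_jv_j^{c_j}\gtrsim w^{\gamma_t}$.

**Lower bound in (iii).** Take $f=\sum_{i\in J_0}\psi_i(x_i)$, with each $v_i$ now chosen from a minimizer for $\Gamma(\alpha_i)$. A static rule always rounds one fixed $i\in J_0$. Apply Lemma 5 with $J=\{i\}$, $M=1$, $R_i$ as above and all other sides equal to $[0,1]$. The error is $\gtrsim w^{\Gamma(\alpha_i)}\ge w^{\gamma^{\rm st}_t}$.

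**Upper bounds.** If $p>r$, the ball is contained in the ball with $p=r$. Moreover, $g\le c$ whenever $p\ge r$, so in that case $\gamma_t=\gamma^{\rm st}_t=\min\{1,\alpha_{(t+1)}\}$. The static bound for $p=r$ then proves both upper bounds, because keeping $t$ fixed tokens is a score rule. We may therefore assume $p\le r$.

For (iii), keep the $t$ least smooth tokens. By (3) and Lemma 1(a), every rounded coordinate satisfies
$$\|A_i\|_r\lesssim\sum_{n\le C_0K}\min\{1,2^{n-K}\}2^{-n(\alpha_i-\delta)}\lesssim Kw^{\gamma^{\rm st}_t}.$$
Now apply Lemma 2 with $\hat\alpha=\underline\alpha$. The general bound in (ii) follows in the same way from Lemmas 1(a), 2 and 4.

It remains to remove the logarithm for a common smoothness $\alpha\in(1/p,1)$. In the notation of Lemma 4,
$$A_i(x)\le\sigma'_i(x_i):=\sum_{|k|\le C_0K}\min\{1,2^{k_i-K}\}2^{-(\alpha-1/p)|k|}Z_k(x_i).$$
By (7), $\|\sigma'_i\|_p\lesssim w^\alpha$, since all the sums are now geometric. Use the $\sigma'_i$ as scores. Wherever coordinate $i$ is rounded,
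$$A_i\le\sum_J\prod_{j\in J}\sigma'_j(x_j)^{1/(t+1)},$$
with $J$ ranging over sets of $t+1$ coordinates. Each $\sigma_j'$ is constant on cells, so the $L^r$ norm of each product is
$$\prod_{j\in J}\|\sigma'_j\|_{r/(t+1)}^{1/(t+1)}\lesssim w^{\alpha-(1/p-(t+1)/r)_+}=w^{\gamma_t}.\qquad□$$

*Proof of Corollary 1.* Write $a,g,c$ for the values at $\alpha_{(t+1)}$. Dropping terms in (1) gives $\gamma_t\ge\gamma^{\rm st}_t$, and taking $z=0$ gives $\gamma_t\le a$. If $p\ge r$ or $\alpha_{(t+1)}\ge1+\delta$, then $\gamma^{\rm st}_t=a$, so the two exponents agree.

Otherwise $g>c$, and the objective in (1) is at least
$$a-(g-c)z_{t+1}+\sum_{j\le t}c(\alpha_{(j)})z_j\ \ge\ a-g+c=\gamma^{\rm st}_t.$$
Equality throughout holds exactly when $z=(0,\dots,0,1)$ and $a(\alpha_{(t)})\le a-g$. Since $a-g=(\alpha_{(t+1)}-1/p)_+<1$, the last condition is $\alpha_{(t)}\le\alpha_{(t+1)}-1/p$. □

*Proof of Theorem 2.* Put $\alpha_*=\alpha_{(t+1)}$. For the upper bound we may again assume $p\le r$. Every rounded coordinate has $\alpha_i\ge\alpha_*$, so Lemma 1(b) and (3) give
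$$\|A_i\|_r\lesssim\sum_{n\le CK}\min\{1,w2^{n/\alpha_*}\}\,2^{-n(1-\delta/\tilde\alpha)}\lesssim Kw^{\gamma'_t}.$$
Apply Lemma 2 with $\hat\alpha=\tilde\alpha$.

For the lower bound, first take $f=\sum_{i\in J_0}\psi_i(x_i)$ with all $v_i=1$. Its anisotropic norm is $O(1)$ by (10), and Lemma 5 gives error $\gtrsim w^{\min\{1,\alpha_*\}}$. This settles the cases $\delta=0$ and $\gamma_t'=1$.

For $\delta>0$, put $\xi=u^{\alpha_*}$, $v_i=\xi^{-1/\alpha_i}$ for all $i$, and $V=\xi^{-1}\prod_iv_i^{-1/p}$. Let
$$f(x)=V\Big(\sum_i\frac{x_i}{v_i}\Big)\prod_i\chi(x_i/v_i).$$
Then $\|f\|_p\lesssim\xi^{-1}$. Bounding differences by derivatives when $2^n\ge\xi$ gives
$$2^n\omega_m(f,(2^{-n/\alpha_i})_i)_p\lesssim\min\{2^n/\xi,\ (\xi/2^n)^{m/\bar\alpha-1}\}.$$
Since $m>\bar\alpha$, the anisotropic norm of $f$ is $O(1)$. For $i\in J_0$ we have $v_i\le w$, so Lemma 5 applies to $R=\prod_i(0,v_i]$. The error is
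$$\gtrsim V|R|^{1/r}=\xi^{-1+\delta/\tilde\alpha}=w^{\alpha_*(1-\delta/\tilde\alpha)}.\qquad□$$

## D PROOF OF THE STATEMENTS OF SECTION 4

*Proof of Theorem 3.* **Lower bound.** Fix $j$. For a given ordering, the decoder's input is a function of $[x]_\Lambda$ at resolution $u_j$, where $\Lambda$ consists of the first $j-1$ tokens. The proof of Theorem 1(i), with $M=l!$ in Lemma 5, gives error $\gtrsim u_j^{-\gamma_{j-1}}$.

**Upper bound.** We may assume $p\le r$. Write $u_j=2^{K_j}=1/w_j$, and truncate the expansion of Lemma 1(a) at $|k|\le C_0K_1$. The decoder evaluates, at the rounded input, the sum of those layers whose level in each coordinate is at most the precision $K_j$ assigned to that coordinate.

Define $A^{(j)}_i$ and $v^{(j)}_i$ as in Lemmas 2 and 4, at resolution $u_j$ and with this truncation. The rounding step of Lemma 2 bounds the error by a constant times
$$w_1+\sum_{i,j}\big\|A^{(j)}_i\,\mathbb 1[\tau(i)\text{ is in position }j]\big\|_r.$$

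Order the tokens by increasing value of $\min v^{(j)}_i(x_i)$, the minimum being over all $j$ and all coordinates $i$ of the token. Suppose that $\tau(i)$ is in position $j$ and $v^{(j)}_i(x_i)=v\in[w_j,1]$. Then $j-1$ other tokens each contain a coordinate $i'$ with $\min_{j'}v^{(j')}_{i'}(x_{i'})\le v$. This condition confines $x_{i'}$ to a set of measure at most $lv$. By (2), the bracket in (9) is therefore
$$\lesssim w_j^{a}\,v^{-g+jc}\le w_j^{\gamma_{j-1}}.$$
Summing over cells as in Lemma 4 proves the upper bound, with a power of $K_1$ in place of the power of $K$.

**Bit budgets.** Error $\varepsilon$ requires $u_j\gtrsim\varepsilon^{-1/\gamma_{j-1}}$. It is achieved by rounding $(\varepsilon^{-1}\log^{C'}(1/\varepsilon))^{1/\gamma_{j-1}}$ up to a power of two, for large $C'$ and small $\varepsilon$. These values are nonincreasing in $j$ by (2).

For an ordering independent of $x$, Theorem 1(iii) with $t=l-1$ forces $u_l\gtrsim\varepsilon^{-1/\gamma_0}$, and hence the same for every $u_j$. The case $t=0$ of that theorem gives the matching upper bound. □

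## E PROOF OF THE STATEMENTS OF SECTION 5

*Proof of Theorem 4.* (i) By Hölder's inequality it suffices to treat $p=1$. On each box of $\pi$ with positive volume, rescale to the unit cube and apply Lemma 1(a). Extend the resulting piecewise polynomials $F_k$ by zero. They satisfy $\|F_k\|_1\lesssim2^{-|k|}$.

Along any line in direction $i$, the total variation of $F_k$, including its jumps, is at most $C2^{k_i}$ times its $L^1$ norm on that line. This property is preserved by taking differences in other coordinates. Applying it successively gives
$$\Big\|\prod_{i\in e}\Delta^{1,i}_{\theta_i}F_k\Big\|_1\lesssim2^{-|k|}\prod_{i\in e}\min\{1,2^{k_i}|\theta_i|\}.$$
Summing over $k$ and over the boxes, we obtain, on the whole cube,
$$\omega^e_{(1,\dots,1)}(f,\rho)_1\lesssim\prod_{i\in e}\rho_i\log(2/\rho_i).$$
Lemma 1(a) with $m=(1,\dots,1)$ now gives layers on the global dyadic grid with $\|f_k\|_1\lesssim(1+|k|)^D2^{-|k|}$. Apply Lemmas 2 and 4 with $p=1$, all $\alpha_i=1$, and $b=D$. By (2), the exponent is $\min\{1,(t+1)/r\}=1$.

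(ii) The function $\sum_ix_i$ has finite norm. Apply Lemma 5 with $R=(0,1]^D$, $V=w$, and $J$ containing one coordinate from each token.

(iii) By Theorem 1, it suffices to decide when the exponents equal one. Here every $a$ equals $1$, every $c$ equals $1/r$, and the relevant values of $g$ are $g_j=(1+1/p-s^j)_+$ for $0\le j\le t$. Setting $y=\min_jg_jz_j$ in (1) shows that $\gamma_t=1$ if some $g_j=0$, and otherwise
$$\gamma_t=\min_{0\le y\le\min_jg_j}\Big\{1+y\Big(\frac1r\sum_{j=0}^t\frac1{g_j}-1\Big)\Big\}.$$
This gives the first criterion. The second follows from $\gamma^{\rm st}_t=\min\{1,s^t-\delta\}$.

Finally, for $p=1$ the sum $\sum_j1/g_j$ tends to $t+1$ as $s\downarrow1$, and $t+1<r$ whenever $t<\lceil r\rceil-1$. □
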